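# Non-asymptotic exponential bounds for the likelihood ratio and the MLE in concave models, via Helly's theorem instead of chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Let independent observations have log-likelihoods that are concave and upper semicontinuous in a $d$-dimensional parameter. We prove that the log-likelihood ratio, with its $d$ largest summands deleted, reaches the level $t$ somewhere on the parameter set with probability at most $(2+t/d)^{Cd}e^{-t}$. The constant $C$ is absolute, and no smoothness, moment or entropy condition is imposed. For i.i.d. samples it follows that the deviation of the MLE in any norm obeys the two-point Hellinger bound, up to a factor of the same kind and a remainder governed by the $d$ deleted summands. This remainder cannot be dropped in general. It is exponentially integrable uniformly in the sample size if and only if the maximal log-likelihood ratio is, and we bound it in several classes of models.*

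## 1. Introduction. Setting. Statement of the problem.

Let $(X,\mathcal A,\mu)$ be a measure space, and let $\Theta\subset\mathbb R^d$, $d\ge1$, be convex and $\sigma$-compact (for instance, open or closed). Let $f(x,\theta)$, $\theta\in\Theta$, be a jointly measurable family of probability densities. They may vanish, and their supports may depend on $\theta$. For independent observations $\xi_1,\dots,\xi_n$ with density $f(\cdot,\theta_0)$ put

$$
\ell_i(\theta)=\log\frac{f(\xi_i,\theta)}{f(\xi_i,\theta_0)}\in[-\infty,\infty),\qquad L_n(\theta)=\sum_{i=1}^n\ell_i(\theta). \tag{1.1}
$$

A maximum likelihood estimator (MLE) $\hat\theta_n$ is any maximizer of $L_n$. At a single point $\theta$, Markov's inequality gives

$$
\mathbf P(L_n(\theta)\ge t)\le e^{-t},\qquad 
\mathbf P(L_n(\theta)\ge0)\le\Big(\int\sqrt{f(x,\theta)f(x,\theta_0)}\,d\mu\Big)^n . \tag{1.2}
$$

The difficulty in bounding the MLE is to make (1.2) uniform in $\theta$.

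**We show that for concave log-likelihoods this costs only $d$ observations and a polynomial factor in the exponent of (1.2), with no condition on the increments of $L_n$.**

Ostrovsky and Rogover [16] sought non-asymptotic, exponentially exact bounds for the MLE under minimal conditions, in terms of Hellinger integrals. Their bounds, like those in [12], [13], [18], [20], require control of increments or of entropy. Sharper results for concave likelihoods use smoothness and assumptions on the design [5], [14], [17]. For $d=1$, concavity reduces the deviation problem to two points; see, for example, [19, Appendix C.2]. For $d\ge2$ there is no such reduction, and even bounded convex functions on the plane need not obey a uniform law of large numbers [10].

The closest result known to us is due to Chardon, Pathak and Zhivotovskiy [6]. They show that in binary logistic regression the worst-case size of $\sup L_n$, at a fixed confidence level, is of order $d\log(en/d)$ for $d\ge3$ and $\log\log\log n$ for $d=2$. Theorem 4.1 below applies to every concave model. It recovers their upper bound $d\log(en/d)$ and shows that all growth in $n$ comes from $d$ summands.

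Two ingredients are borrowed. The fact that the solution of a convex feasibility problem is determined by $d$ constraints underlies Clarkson's algorithm [7] and the scenario approach [3], [4]. The inequality of Campi and Garatti [4] contains, in sharper form, the case of Theorem 4.1 in which the $e^{\ell_i}$ are i.i.d. indicators of convex sets times a constant. Passing to blocks in order to remove a factor $\log n$ from such a compression argument is an idea from [2]. The new step is a pair of random colouring lemmas, which carry the argument from constraints to sums of concave functions without loss in the exponent.

Section 2 gives the conditions and Section 3 the lemmas. The main theorem is proved in Section 4 and applied to the MLE in Section 5. Section 6 discusses minimality, and Section 7 contains examples.

The letters $C,C_1,c$ denote positive absolute constants, which may change from line to line and are not optimized. Suprema and lexicographic minima below are measurable for the completed $\sigma$-fields, by the measurable projection theorem.

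## 2. Conditions. Natural function. Key inequality.

For a vector $z$ of any length, with entries in $[-\infty,\infty)$, define

$$
\operatorname{top}(z)=\max_{|T|\le d}\sum_{i\in T}z_i,\qquad 
\operatorname{trim}(z)=\min_{|T|\le d}\sum_{i\notin T}z_i=\sum_i z_i-\operatorname{top}(z). \tag{2.1}
$$

Thus $\operatorname{trim}(z)$ is the sum left after deleting the $d$ largest positive entries. Both functionals are nondecreasing and positively homogeneous. The first is subadditive and the second is superadditive. If $\operatorname{trim}(z)>0$, then all entries are finite and more than $d$ of them are positive. We write $z_+$ for the vector of positive parts.

The main theorem concerns general contrasts $\ell_i(\theta)=g_i(\xi_i,\theta)\in[-\infty,\infty)$. Here the $g_i$ are jointly measurable, and the $\xi_i$ are independent but not necessarily identically distributed. Write $\ell(\theta)=(\ell_i(\theta))_{i\le n}$. There are two conditions.

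**A.** $\mathbf E\,e^{\ell_i(\theta)}\le1$ for all $i$ and all $\theta\in\Theta$.

**B.** Almost surely, every partial sum $\sum_{i\in J}\ell_i$, $J\subset\{1,\dots,n\}$, is upper semicontinuous and quasi-concave on $\Theta$ (its upper level sets are convex).

Condition **A** is automatic for log-likelihood ratios. Condition **B** holds when the $\ell_i$ are concave and upper semicontinuous. Example 7.4 shows another way to satisfy it.

In the model (1.1), fix a seminorm $\|\cdot\|$ on $\mathbb R^d$. For $v>0$ and $0<\lambda<1$ set

$$
U(v)=\{\theta\in\Theta:\|\theta-\theta_0\|\ge v\},
$$

$$
Y_\lambda(v)=\inf_{\theta\in U(v)}\Big[-\log\int f(x,\theta)^\lambda f(x,\theta_0)^{1-\lambda}d\mu\Big],\qquad Y=Y_{1/2}. \tag{2.2}
$$

This natural function involves only two distributions at a time. Since $L_n(\hat\theta_n)\ge L_n(\theta_0)=0$, we have the key inequality

$$
\mathbf P(\|\hat\theta_n-\theta_0\|\ge v)\le W_n(v):=\mathbf P\big(\exists\,\theta\in U(v):\ L_n(\theta)\ge0\big). \tag{2.3}
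$$

The contribution of $d$ observations is measured by

$$
R_n(v)=\sup\{\operatorname{top}(\ell(\theta)):\ \theta\in\Theta,\ \|\theta-\theta_0\|\le2v,\ L_n(\theta)\ge0\}\ \ge 0. \tag{2.4}
$$

We often use the elementary fact that for each $C$ there is $C_1$ with

$$
(2+x/d)^{Cd}\le e^{C_1d+x/4},\qquad x\ge0. \tag{2.5}
$$

## 3. Auxiliary facts.

### A. Consequences of Helly's theorem.

Write $\operatorname{lexmin}F$ for the lexicographically smallest point of a nonempty compact set $F\subset\mathbb R^d$. The first lemma is classical.

**Lemma 3.1.** *Let $F_1,\dots,F_k$, $k>d$, be compact convex sets in $\mathbb R^d$ with a common point. Then $\operatorname{lexmin}\bigcap_{j\le k}F_j=\operatorname{lexmin}\bigcap_{j\in T}F_j$ for some $T$ with $|T|=d$.*

**Proof.** Let $u$ be the left side, and let $H$ be the convex set of points lexicographically smaller than $u$. The sets $H,F_1,\dots,F_k$ have no common point. By Helly's theorem, some $d+1$ of them have none. One of these must be $H$, and the other $d$ define $T$. ∎

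**Lemma 3.2.** *Let $\Theta$ be compact, and let independent fields $\Lambda_1,\dots,\Lambda_k$, $k>d$, satisfy **A** and **B**. Let $t,M>0$. The probability that there exist $\theta\in\Theta$ and $b\in\mathbb R^k$ with*

$$
b\le\Lambda(\theta)\ \text{ coordinatewise},\qquad \operatorname{trim}(b)\ge t,\qquad \operatorname{trim}(b_+)\le M \tag{3.1}
$$

*is at most $(1+(k+M)/d)^{Cd}e^{-t}$.*

**Proof.** **1. Rounding.** Suppose that (3.1) holds. Let $A$ index the $d$ largest entries of $b$, and let $\tau$ be the next largest entry. Then $0<\tau\le M$. Since $\sum_{j\notin A}b_j>0$, we also have $\sum_{j\notin A}|b_j|\le2M$.

Lower the entries in $A$ to $\tau$. Any $k-d$ entries of the resulting vector still have sum at least $t$. Now round all entries down to multiples of $h=d/k$. This gives $b'\le b$ with

$$
\sum_{j\notin T}b'_j\ge t-d\qquad\text{whenever }|T|=d. \tag{3.2}
$$

**2. Counting.** Fix $T$ with $|T|=d$. The restriction $b'_T$ is determined by the set $A\cap T$ and the integers $\lfloor\tau/h\rfloor$ and $\lfloor b_j/h\rfloor$, $j\in T\setminus A$. There are at most $d+1$ of these integers, and their absolute values sum to at most $3M/h+d$.

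The $\ell^1$-ball of radius $L$ in $\mathbb Z^r$ has at most $(2e(1+L/r))^r$ points. Hence $b'_T$ belongs to a nonrandom list of at most

$$
N=2^d\,\big[2e(2+3Mk/d^2)\big]^{d+1}
$$

vectors.

**3. Independence.** For $\beta$ in this list, put

$$
u(T,\beta)=\operatorname{lexmin}\{\theta\in\Theta:\Lambda_j(\theta)\ge\beta_j,\ j\in T\}
$$

when this set is nonempty. Apply Lemma 3.1 to the sets $\{\Lambda_j\ge b'_j\}$, $j\le k$. For some $T$, the point $u(T,b'_T)$ belongs to all of them. By (3.2), there is therefore a pair $(T,\beta)$ with

$$
\sum_{j\notin T}\Lambda_j(u(T,\beta))\ge t-d .
$$

For a fixed pair, $u(T,\beta)$ is independent of $(\Lambda_j)_{j\notin T}$. By **A** and Markov's inequality, the last event has probability at most $e^{d-t}$. The union bound gives $\binom kdNe^{d-t}$, which is of the stated form because $\binom kd\le(ek/d)^d$. ∎

### B. Random colourings.

In this subsection $z\in\mathbb R^n$ is nonrandom and $\operatorname{trim}(z)>0$. Let $A$ index its $d$ largest entries, and put

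$$
Q(z)=\sum_{i\notin A}\min(|z_i|,z_i^2).
$$

Give each index $i$ an independent uniform colour from $\{1,\dots,k\}$. Let $\Lambda_j$ be the sum of the entries of colour $j$.

Both lemmas below use the following computation. Take a set of indices with $|z_i|\le B$ and with total sum $S$. Let $S_j$ be its sum over colour $j$, and let $\Delta_j=S_j-S/k$. Each $\Delta_j$ is a sum of independent centred variables bounded by $B$. Hence, with $\sum z_i^2$ taken over the chosen set,

$$
\sigma^2:=\mathbf E\Delta_j^2=\frac{k-1}{k^2}\sum z_i^2,\qquad \mathbf E\Delta_j^4\le3\sigma^4+B^2\sigma^2 . \tag{3.3}
$$

The first lemma shows that a large value of $Q(z)$ or of $\operatorname{trim}(z)$ can be detected with $O(d)$ colours.

**Lemma 3.3.** *Let $k=1728d$. There are a number $G$ and an event $\mathcal E$ such that*

$$
\operatorname{trim}(z)\le G,\qquad Q(z)\le2G+G^2/d,\qquad \mathbf P(\mathcal E)\ge e^{-k},\qquad \mathbf E[\operatorname{trim}(\Lambda_+)\mid\mathcal E]\ge G/2 .
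$$

**Proof.** **1. The number $G$.** Put $m=144d=k/12$. Let $I^+\supset A$ index the $m$ largest positive entries, and let $I^-$ index the $m$ most negative entries. In either case, take all such entries if there are fewer than $m$. Set

$$
p=\sum_{i\in I^+\setminus A}z_i,\qquad \nu=\sum_{i\in I^-}|z_i|.
$$

Use the notation $S,S_j,\Delta_j,\sigma$ for the indices outside $I^+\cup I^-$. Define

$$
a=\mathbf E(S_1)_+,\qquad G=p+ka .
$$

We have $ka\ge S_+$ and $p+S=\operatorname{trim}(z)+\nu>0$. Hence $S\ge-p$, and each of $\operatorname{trim}(z),p,\nu$ is at most $G$. Every entry outside $I^+\cup I^-$ has absolute value at most

$$
\max\Big(\frac p{m-d},\frac\nu m\Big)\le B:=\frac G{143d}.
$$

**2. The variance.** Let $\alpha=\mathbf E|\Delta_1|=2\mathbf E(\Delta_1)_+$. Since $S\ge-p$, we have $k\alpha\le2(ka+p)=2G$. Hölder's inequality and (3.3) give

$$
\sigma^6\le\alpha^2\,\mathbf E\Delta_1^4\le\alpha^2\sigma^2(3\sigma^2+B^2).
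$$

So $\sigma^2\le\alpha(\sqrt3\,\sigma+B)$, and therefore $\sigma\le\sqrt3\,\alpha+\sqrt{\alpha B}$. Consequently

$$
\sqrt{dk}\,\sigma\le\sqrt{3d/k}\;k\alpha+\sqrt{dB\,k\alpha}\le\Big(\frac1{12}+\sqrt{\frac2{143}}\Big)G\le\frac G4 . \tag{3.4}
$$

By (3.3) and (3.4), $Q(z)\le p+\nu+2k\sigma^2\le2G+G^2/d$.

**3. The event.** Let $\mathcal E$ be the event that the indices in $I^+$ receive distinct colours from $\{1,\dots,m\}$, and the indices in $I^-$ receive colours from $\{m+1,\dots,2m\}$. Then

$$
\mathbf P(\mathcal E)\ge\frac{m!}{k^m}\Big(\frac mk\Big)^m\ge(144e)^{-m}\ge e^{-k}.
$$

The variables $S_j$ are independent of $\mathcal E$.

On $\mathcal E$, let $y_j$ be the entry from $I^+$ of colour $j$, or $0$ if there is none. Put $w_j=S_j$ for $j\le m$, $w_j=0$ for $m<j\le2m$, and $w_j=(S_j)_+$ for $j>2m$. Then $\Lambda_+\ge y+w$ and $\operatorname{trim}(y)=p$. By monotonicity and superadditivity,

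$$
\operatorname{trim}(\Lambda_+)\ge p+\sum_jw_j-\operatorname{top}(w).
$$

The first two terms have expectation $p+S/12+\frac56ka\ge\frac56G$. Also

$$
\operatorname{top}(w)\le dS_+/k+\sqrt d\,\Big(\sum_j\Delta_j^2\Big)^{1/2},
$$

so $\mathbf E\operatorname{top}(w)\le G/1728+G/4$ by (3.4). The difference exceeds $G/2$. ∎

The second lemma shows that when $Q(z)$ is moderate, grouping loses only $O(d)$ in the trimmed sum. The number of colours does not depend on $n$.

**Lemma 3.4.** *Let $q\ge2$ be an integer and $k=q^7d$. Suppose that $\operatorname{trim}(z)\le q^2d$ and $Q(z)\le q^2d$. Then with probability at least $e^{-d}/3$,*

$$
\operatorname{trim}(\Lambda)\ge\operatorname{trim}(z)-18d,\qquad \operatorname{trim}(\Lambda_+)\le12q^5d. \tag{3.5}
$$

**Proof.** The indices in $A$ have distinct colours with probability at least $d!/d^d\ge e^{-d}$. Condition on this event.

Call $i\notin A$ *large* if $|z_i|>1/q$, and *small* otherwise. A large index has $\min(|z_i|,z_i^2)\ge|z_i|/q$. So the large entries have total absolute value at most $q^3d$, and there are at most $q^4d$ of them.

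Say that a large index *clashes* if it shares its colour with another large index or with an index in $A$. This has probability at most $(q^4d+d)/k\le2q^{-3}$. Thus the total absolute value $V$ of the clashing entries satisfies $\mathbf EV\le2d$.

Apply (3.3) to the small indices, with $B=1/q$. We obtain

$$
|S|\le q^2d+q^3d\le 2q^3d,\qquad \sigma^2\le q^{-5},\qquad \mathbf E\sum_j\Delta_j^4\le k(3q^{-10}+q^{-7})\le4d .
$$

By Hölder's inequality, $\operatorname{top}(\Delta)\le d^{3/4}(\sum_j\Delta_j^4)^{1/4}$. Hence $\mathbf E\operatorname{top}(\Delta)\le2d$.

Each colour contains at most one index that is either in $A$, or large and not clashing. Subadditivity therefore gives

$$
\operatorname{top}(\Lambda)\le\operatorname{top}(z)+\Gamma,\qquad \Gamma=V+d|S|/k+\operatorname{top}(\Delta).
$$

Here $\Gamma\ge0$ and $\mathbf E\Gamma\le6d$. Since $\sum\Lambda_j=\sum z_i$, we get $\operatorname{trim}(\Lambda)\ge\operatorname{trim}(z)-\Gamma$.

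Deleting the $d$ colours of $A$ shows that $\operatorname{trim}(\Lambda_+)\le q^3d+\sum_j|S_j|$. The right side has expectation at most $3q^3d+k\sigma\le4q^5d$. By Markov's inequality, each inequality in (3.5) fails with conditional probability at most $1/3$. ∎

## 4. Main result.

**Theorem 4.1.** *Let $\ell_1,\dots,\ell_n$ be independent fields on a convex $\sigma$-compact set $\Theta\subset\mathbb R^d$, satisfying **A** and **B**. Then for all $t\ge0$,*

$$
\mathbf P\big(\exists\,\theta\in\Theta:\ \operatorname{trim}(\ell(\theta))\ge t\big)\le\Big(2+\frac td\Big)^{Cd}e^{-t}. \tag{4.1}
$$

*In particular, $Z=\sup_\theta\operatorname{trim}(\ell(\theta))$ satisfies $\mathbf E\,e^{Z_+/2}\le e^{Cd}$.*

**Proof.** The second assertion follows from the first and (2.5). The set $\Theta$ is an increasing union of compact convex sets, so we may assume it is compact. We may also assume $t>18d$, since otherwise (4.1) is trivial for large $C$.

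Colour the indices independently of the data, and let $\Lambda_j(\theta)$ be the sum of the $\ell_i(\theta)$ of colour $j$. For every fixed colouring, the fields $\Lambda_j$ are independent and satisfy **A** and **B**.

**1. Few colours.** Take $k=1728d$ and put $Z'=\sup_\theta\operatorname{trim}(\Lambda(\theta)_+)$.

Suppose that $Z'>x>0$. Choose $\theta$ with $\operatorname{trim}(\Lambda(\theta)_+)>x$, and let $J$ be the set of colours with $\Lambda_j(\theta)>0$. Then $|J|>d$. Scaling down $(\Lambda_j(\theta))_{j\in J}$ gives a positive vector $b$ with $\operatorname{trim}(b)=x$.

Apply Lemma 3.2 with $t=M=x$ to each of the at most $2^k$ possible sets $J$. By (2.5), for every fixed colouring,

$$
\mathbf P(Z'>x)\le2^k\big(1+(k+x)/d\big)^{Cd}e^{-x}\le e^{C_1d-3x/4}.
$$

Thus $\mathbf E\,e^{Z'/2}\le e^{Cd}$.

Let $\Phi$ be the average of $e^{Z'/2}$ over colourings. It depends only on the data, and $\mathbf E\Phi\le e^{Cd}$. Therefore the event $\mathcal G=\{\Phi\le e^{Cd+t}\}$ has probability at least $1-e^{-t}$.

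**2. Regularity on $\mathcal G$.** Fix data in $\mathcal G$ and any $\theta$ for which $z=\ell(\theta)$ has $\operatorname{trim}(z)>0$. Lemma 3.3 and Jensen's inequality give $\Phi\ge e^{-k}e^{G/4}$. Hence $G\le C_1(d+t)$. Put

$$
q=\lceil1+C_1(1+t/d)\rceil .
$$

This integer is nonrandom, and for every such $\theta$,

$$
\operatorname{trim}(z)\le G\le q^2d,\qquad Q(z)\le d(1+G/d)^2\le q^2d. \tag{4.2}
$$

**3. Many colours.** Now take $k=q^7d$. Let $\mathcal H$ be the event in (4.1). For data in $\mathcal H\cap\mathcal G$, choose $\theta$ with $\operatorname{trim}(\ell(\theta))\ge t$. By (4.2) and Lemma 3.4, a proportion at least $e^{-d}/3$ of all colourings satisfies

$$
\operatorname{trim}(\Lambda(\theta))\ge t-18d,\qquad \operatorname{trim}(\Lambda(\theta)_+)\le12q^5d .
$$

For a fixed colouring, Lemma 3.2 with $b=\Lambda(\theta)$ bounds the probability that such a $\theta$ exists. Averaging over the finitely many colourings gives

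$$
\tfrac13e^{-d}\,\mathbf P(\mathcal H\cap\mathcal G)\le(1+q^7+12q^5)^{Cd}\,e^{18d-t}.
$$

Since $q\le C(1+t/d)$ and $\mathbf P(\mathcal G^c)\le e^{-t}$, this proves (4.1). ∎

**Corollary 4.1.** *If in addition $\ell_i(\theta)\le B$ for all $i$ and $\theta$, where $B\ge0$, then*

$$
\mathbf P\Big(\sup_\theta\sum_i\ell_i(\theta)>t+dB\Big)\le(2+t/d)^{Cd}e^{-t}.
$$

Indeed, $\operatorname{top}(\ell(\theta))\le dB$. No lower bound on the $\ell_i$ is needed.

**Remark 4.1.** Inequality (4.1) has the form of the tail in Wilks' theorem. In the shift model $N(\theta,I_d)$, the variable $\operatorname{top}(\ell(\hat\theta_n))$ tends to zero in probability. So $Z$ converges in law to $\chi^2_d/2$, whose tail is asymptotic to $t^{d/2-1}e^{-t}/\Gamma(d/2)$. The exponent $-t$ is therefore exact, and a polynomial factor whose degree grows linearly in $d$ is unavoidable.

## 5. The case of a sample. Deviation of the MLE.

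In this section the observations are i.i.d., the $\ell_i$ are given by (1.1), condition **B** holds, and $n>d$.

**Theorem 5.1.** *Let $v>0$, $0<\eta\le1$, $0<\lambda<1$ and $u\ge0$. For every finite $x$ with $0\le x\le(n-d)Y_\lambda(v)$,*

$$
W_n((1+\eta)v)\le\Big(\frac5\eta\Big)^d\Big(2+\frac xd\Big)^{Cd}e^{\lambda u-x}+\mathbf P(R_n(v)>u). \tag{5.1}
$$

**Proof.** Take an $\eta/(1+\eta)$-net of the dual unit ball of $\|\cdot\|$. By the usual volume bound, this gives at most $(3+2/\eta)^d\le(5/\eta)^d$ linear functionals $a_j$ with

$$
\|w\|/(1+\eta)\le\max_ja_j(w)\le\|w\|,\qquad w\in\mathbb R^d.
$$

The sets $K_j=\{\theta\in\Theta:a_j(\theta-\theta_0)\ge v\}$ are convex, $\sigma$-compact and contained in $U(v)$. Put $y=x/(n-d)$. By (2.2), the fields $\tilde\ell_i=\lambda\ell_i+y$ satisfy **A** and **B** on each $K_j$.

Suppose that $L_n\ge0$ at a point of $U((1+\eta)v)$, and that $R_n(v)\le u$. By quasi-concavity, $L_n\ge0$ on the segment joining that point to $\theta_0$. Take $\theta$ on this segment with $\|\theta-\theta_0\|=(1+\eta)v$. Then $\theta$ lies in some $K_j$, and $\operatorname{top}(\ell(\theta))\le u$. Hence

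$$
\operatorname{trim}(\tilde\ell(\theta))\ge\lambda L_n(\theta)+ny-\lambda u-dy\ge x-\lambda u .
$$

If $x<\lambda u$, then (5.1) is trivial. Otherwise, apply Theorem 4.1 on each $K_j$ and sum over $j$. ∎

Taking $\eta=1$, $\lambda=1/2$, $u=x$, and using (2.5) and Markov's inequality, we get a simpler form.

**Corollary 5.1.** *If $\mathbf E\,e^{R_n(v)/4}\le e^D$, then*

$$
\mathbf P(\|\hat\theta_n-\theta_0\|\ge2v)\le W_n(2v)\le\exp\Big(Cd+D-\frac{n-d}4\,Y(v)\Big). \tag{5.2}
$$

The key inequality (2.3) may itself lose a constant factor in the exponent, so (5.1) need not give the exact large deviation rate of $\hat\theta_n$. However, when $D$ is of order $d$ and the error probability is below $e^{-Cd}$, no estimator improves on (5.2) by more than constants.

**Corollary 5.2.** *Suppose that $\mathbf E\,e^{R_n(2v)/4}\le e^D$ for all $n$ and every true value $\theta_0\in\Theta$. Let $t\ge\max(3,d+D)$. If some estimator $\tilde\theta_m$ based on $m$ observations satisfies*

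$$
\sup_\theta\mathbf P_\theta(\|\tilde\theta_m-\theta\|\ge v)\le e^{-t},
$$

*then for all $n\ge d+Cm$,*

$$
\sup_\theta\mathbf P_\theta(\|\hat\theta_n-\theta\|\ge4v)\le e^{-t}.
$$

**Proof.** Let $\|\theta-\theta_0\|\ge2v$, and let $\rho=\int\sqrt{f(x,\theta)f(x,\theta_0)}\,d\mu$. The estimator cannot be at distance less than $v$ from both points. By Le Cam's two-point inequality, the sum of its two error probabilities is at least $\rho^{2m}/2$. Thus $2mY(2v)\ge t-\log4\ge t/2$ for every $\theta_0$. Now apply (5.2) with $2v$ in place of $v$. ∎

In the terminology of Donoho and Liu [9] (see also [8]), the MLE then attains the Hellinger modulus of continuity.

## 6. On the minimality of the conditions.

### A. A necessary and sufficient condition.

Put $M_n(v)=\sup\{L_n(\theta):\theta\in\Theta,\ \|\theta-\theta_0\|\le2v\}$, with $M_0=0$. Exponential moments of such maxima are the main object of [12]. The next theorem shows that control of $R_n$ is exactly what they require.

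**Theorem 6.1.** *For an i.i.d. sample satisfying **B**, and for $0<\lambda\le1/2$,*

$$
\mathbf E\,e^{\lambda R_n(v)/2}\le2^d\max_{m\le n}\mathbf E\,e^{\lambda M_m(v)},\qquad 
\big(\mathbf E\,e^{\lambda M_n(v)/2}\big)^2\le e^{Cd}\,\mathbf E\,e^{\lambda R_n(v)}. \tag{6.1}
$$

*Hence $\sup_n\mathbf E\,e^{\lambda M_n(v)}<\infty$ for some $\lambda>0$ if and only if the same is true of $R_n(v)$.*

**Proof.** Let $J$ be a uniformly random subset of $\{1,\dots,n\}$, independent of the data, and put $L_J=\sum_{i\in J}\ell_i$. Fix the data, a point $\theta$ admitted in (2.4), and a set $T$ attaining $\operatorname{top}(\ell(\theta))$.

The event $J\supset T$ has probability at least $2^{-d}$. Given this event, $L_J(\theta)$ has mean

$$
\tfrac12\big(\operatorname{top}(\ell(\theta))+L_n(\theta)\big)\ge\tfrac12\operatorname{top}(\ell(\theta)).
$$

Apply Jensen's inequality and take the supremum over $\theta$. This gives

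$$
\mathbf E_J\exp\Big(\lambda\sup_{\|\theta-\theta_0\|\le2v}L_J(\theta)\Big)\ge2^{-d}e^{\lambda R_n(v)/2}.
$$

Taking expectations over the data proves the first inequality. The second follows from $M_n(v)\le Z_++R_n(v)$, the Cauchy–Schwarz inequality and Theorem 4.1. ∎

In particular, under **B** a Wilks-type bound $\max_{m\le n}\mathbf E\,e^{M_m(v)/2}\le e^{Cd}$ by itself implies (5.2) with $D$ of order $d$.

### B. What cannot be weakened.

**1. Deleting $d-1$ summands is not enough in Theorem 4.1.** Let $\Theta=[0,1]^d$, $n=d$, and let the $\xi_i$ be uniform on $[0,1]$. Put $\ell_i(\theta)=B$ if the $i$-th coordinate of $\theta$ equals $\xi_i$, and $\ell_i(\theta)=-\infty$ otherwise. Conditions **A** and **B** hold. At $\theta=(\xi_1,\dots,\xi_d)$, deleting $d-1$ summands leaves $B$, which is arbitrary.

**2. Quasi-concavity of the separate summands is not enough.** Let $\Theta=\mathbb R$, let the $\xi_i$ be uniform on $\{1,\dots,n\}$, and put $\ell_i(\theta)=\mathbf 1\{\theta=\xi_i\}-(e-1)/n$. Each $\ell_i$ is upper semicontinuous and quasi-concave, and **A** holds. But $Z+e$ is at least the largest multiplicity in the sample, which tends to infinity in probability.

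**3. The remainder in (5.1) cannot be dropped, even for the MLE itself and $d=2$.** Let $\Theta=\{(s,w):0\le w\le s\le1\}$ with the maximum norm, and let $\theta_0=0$. Fix integers $n\ge3$ and $N\ge e^n$. On $X=\{0,1,\dots,N\}\sqcup\Theta$, with counting measure, put

$$
f(0,\theta)=\Big(1-\frac1n\Big)e^{-s},\qquad f(j,\theta)=\frac{e^{ns}}{nN}\,\mathbf 1\{w=js/N\},\quad 1\le j\le N.
$$

Place the remaining mass at the outcome $\theta$. Every log-likelihood is concave and upper semicontinuous.

For $s\ge1/2$ the Hellinger integral is at most $(1-1/n)e^{-1/4}+1/n<0.9$, so $Y(1/2)\ge0.1$. Yet with probability $(1-1/n)^{n-1}\ge1/e$, exactly one observation differs from $0$. In that case $L_n=s$ on one segment issuing from $\theta_0$, and $L_n=-\infty$ elsewhere. Hence $\|\hat\theta_n\|=1$, however large $n$ is.

## 7. Examples.

**Example 7.1. Regression with finitely many responses.**

Let the response take $\kappa$ values, with probabilities that are continuous and log-concave in $\theta$. Logit, probit and multinomial logit models are of this type. The design is arbitrary.

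If all true response probabilities are at least $p>0$, then $\ell_i\le\log(1/p)$. For every fixed design, Corollary 4.1 gives

$$
\mathbf P\big(\sup_\theta L_n(\theta)>t+d\log(1/p)\big)\le(2+t/d)^{Cd}e^{-t}.
$$

For every i.i.d. design, (5.1) holds with $u=d\log(1/p)$ and no remainder. No factor $\log n$ appears in either statement.

Without a lower bound on the probabilities, we still have $\mathbf E\sup_\theta e^{\ell_i(\theta)}\le\kappa$. So for $n\ge d$,

$$
\mathbf E\sup_\theta e^{\operatorname{top}(\ell(\theta))}\le\sum_{j\le d}\binom nj\kappa^j\le(e\kappa n/d)^d .
$$

By Theorem 4.1, $\sup L_n\le C(d\log(e\kappa n/d)+t)$ with probability at least $1-e^{-t}$. For binary logistic regression this is the upper bound of [6].

**Example 7.2. Linear regression with log-concave errors.**

Let $\xi=(z,y)$ with $y=\langle z,\theta\rangle+\varepsilon$. The design vector $z$ has any distribution. The error $\varepsilon$ is independent of $z$ and has any known upper semicontinuous log-concave density.

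Condition on the first $m$ design vectors. Let $g$ be the joint density of the $m$ errors, and let $V\subset\mathbb R^m$ be the range of the design matrix. Put $g^*(w)=\sup_{w+V}g$. Then $e^{M_m(v)}$ is at most the value of $g^*/g$ at the error vector.

We use a standard argument for log-concave densities (compare [11]). For $w,w'$ in one coset of $V$,

$$
\sqrt{g(w)g(w')}\le g\big((w+w')/2\big).
$$

Integrate in $w$ over the coset, take the supremum in $w'$, and then integrate over cosets. This gives

$$
\mathbf E\,e^{M_m(v)/2}\le\int\sqrt{g^*g}\le2^{\dim V}\le2^d .
$$

By (6.1), Corollaries 5.1 and 5.2 hold with $D=d\log4$ and no further condition.

For instance, let $\varepsilon$ be uniform on $[-1,1]$ and let $z$ be standard Gaussian. The Hellinger integral is $\mathbf E(1-|\langle z,\theta-\theta_0\rangle|/2)_+$. So in the Euclidean norm, $Y(v)\ge cv$ for $v\le1$. Hence, for $n\ge C(d+t)$, with probability at least $1-e^{-t}$ every MLE satisfies $|\hat\theta_n-\theta_0|\le C(d+t)/n$.

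**Example 7.3. The regular case, uniformly in $n$.**

Let the log-likelihood be concave and upper semicontinuous, with a supergradient $s_i=s(\xi_i)$ at $\theta_0$. In the Euclidean norm, assume that for some $a,b,v_0>0$,

$$
\mathbf E\,e^{\langle s_1,w\rangle/b}\le2\quad(|w|\le1),\qquad Y(v)\ge av^2\quad(v\le v_0).
$$

Since $\ell_i(\theta)\le\langle s_i,\theta-\theta_0\rangle$, we have $R_n(v)\le2v\max_{|T|\le d}|\sum_{i\in T}s_i|$. For $n\ge 2d$, a $1/2$-net of the unit ball with at most $5^d$ points gives

$$
\mathbf E\,e^{R_n(v)/(4bv)}\le(10en/d)^d .
$$

If $bv\le1$, Jensen's inequality allows us to take

$$
D=bvd\log(10en/d)\le4bv\sqrt{nd}\le anv^2/16+64b^2d/a .
$$

So by (5.2), for all $n\ge2d$ and $0<x\le2\sqrt n\min(v_0,1/b)$,

$$
\mathbf P\big(\sqrt n\,|\hat\theta_n-\theta_0|\ge x\big)\le\exp\big(C(1+b^2/a)\,d-ax^2/64\big).
$$

This is a bound uniform in $n$ of the kind sought in [16, Section 6]. It uses a first derivative at one point and no second derivatives.

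**Example 7.4. The Cauchy family.**

Condition **B** also covers the Cauchy family with unknown location and scale. Write its densities as

$$
f(x,\Sigma)=\frac{\sqrt{\det\Sigma}}{\pi\,(x,1)\,\Sigma\,(x,1)^{\top}},
$$

where $\Sigma$ runs over the open disc of positive definite $2\times2$ matrices of trace one.

Two such matrices can be diagonalized simultaneously by congruence. Along the segment joining them, therefore,

$$
\log f=\mathrm{const}-\log(\alpha e^\tau+\beta e^{-\tau}).
$$

Here $\alpha,\beta\ge0$ depend on $x$, while $\tau$ is a monotone parameter of the segment that does not. Sums of these functions are concave in $\tau$, and hence quasi-concave on the segment. This is the known geodesic concavity of the Cauchy likelihood [1], [15]. Theorems 4.1, 5.1 and 6.1 thus apply with $d=2$ in this parametrization.
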